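# An exact log-Euclidean signal plus noise model for Gaussian sample covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The logarithm of a Gaussian sample variance equals the logarithm of the true variance plus a noise of known law. Log-Euclidean smoothing of time-varying covariance matrices (TVCM) is built on a matrix version of this identity, which the logarithm of a sample covariance matrix does not satisfy. We show that randomisation restores it exactly. From $L$ independent $N_d(0,\Sigma)$ vectors one can generate a matrix $\log\Sigma+\xi$, with one and the same law of $\xi$ for all positive definite $\Sigma$, if and only if $L\ge d$. For $\eta\in(0,1]$ and $L\ge C_\eta d^2$, the noise can be taken isotropic Gaussian with variance $2(1+\eta)/L$, apart from an explicit term that is present with probability $e^{-c_\eta L}$. The constant $2$ and the exponential order of this probability are optimal. So is the order $d^2$ among spherically symmetric noises. For independent Gaussian series whose covariance is constant on each window, this gives exact thresholds and confidence regions for nonlinear wavelet estimators. An explicit error bound covers variation within windows.

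**Keywords:** Wishart distribution, matrix logarithm, pivot, comparison of experiments, variance stabilisation, wavelet thresholding.

## 1 Introduction

This paper concerns the step that turns a multivariate time series into regression data for its covariance curve. One cuts the series into windows of length $L$, computes a pilot estimator on each, and denoises the resulting sequence of symmetric positive definite (SPD) matrices. The log-Euclidean wavelet methods of [1, 18] are designed for pilots of the form
$$\exp(\log S_k+\xi_k),\qquad k=0,\dots,n-1,\tag{1}$$
where the $S_k$ are the targets and the $\xi_k$ are i.i.d. centred symmetric matrices.

For univariate Gaussian data, the sample variance satisfies (1) for every $L$, with log-$\chi^2$ noise up to a known constant [2]. The same fact underlies log-periodogram regression [20]. Bailly and von Sachs [1] ask for a multivariate counterpart. In their expansion of the logarithm of a sample covariance matrix, non-commutativity leaves a Baker–Campbell–Hausdorff remainder whose mean and variance depend on the signal. They control it by letting $L$ grow like a power of the length of the series.

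We are not aware of an earlier exact counterpart. There are geometric obstructions to stabilising a covariance by a change of variables [12]. Higher-order bias corrections are available under bounds on the spectrum [14], but they do not make the law of the error free of $\Sigma$. A Wishart matrix with identity scale approaches a Gaussian symmetric matrix in total variation when $d^3/L\to0$ [5, 13, 17]. For sparse rank-one perturbations of the identity, randomised reductions to Gaussian noise work for $L\gg d^2$, and for $L\gg d$ in part of the parameter range [4]. These reductions are approximate, as are the asymptotic equivalence theorems for Gaussian covariance models [6, 10].

Our contribution has two parts.

- We prove that model (1) can be produced from independent Gaussian observations **without any error, simultaneously for all SPD matrices**. This is possible precisely when $L\ge d$, the condition already needed for the sample covariance matrix to be invertible. In the language of [3], the Wishart experiment is more informative than a location experiment in $\log\Sigma$.

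- We determine the cost of exactness. If $L/d^2\to\infty$, the noise variance can be $(2+o(1))/L$, which matches the Cramér–Rao bound at $\Sigma=I$. If $L/d^2\to0$, no spherically symmetric noise has variance of order $1/L$.

The construction estimates the desired density without bias by Laplace inversion, a classical device [19]. This yields a signed kernel. Signed kernels are used in [15] to obtain approximate reductions between scalar models. Our work lies in proving that the kernel is positive everywhere, uniformly over a non-compact cone.

The paper is organised as follows. Subsection 1.1 fixes notation. Section 2 states the main results, Section 3 applies them to wavelet regression, and Section 4 concludes. Appendices A to C contain the analytic tools, and Appendix D the proofs of the main results.

### 1.1 Preliminaries

**Notation.** Let $V=\mathrm{Sym}(d)$, with inner product $\langle A,B\rangle=\operatorname{tr}(AB)$, and let $\mathrm{Sym}^+(d)$ be the cone of SPD matrices. We write $|\cdot|$ for the Frobenius or Euclidean norm, $\|\cdot\|$ for the operator norm, $A^*$ for the adjoint, and $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. Throughout,
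$$q=\dim V=d(d+1)/2,\qquad \nu=L/2 .$$

The random matrix $G$ is standard Gaussian on $V$. The random matrix $\zeta$ is independent of $G$ and has the Laplace density proportional to $e^{-|x|}$ on $V$. Thus $\mathbf E|\zeta|^2=q(q+1)$. A law on $V$ is *spherically symmetric* if it is invariant under all linear isometries of $V$.

**Exact pilots.** Let $X_1,\dots,X_L$ be i.i.d. $N_d(0,\Sigma)$, and put $\widetilde S=L^{-1}\sum_tX_tX_t^*$.

**Definition 1.1.** An *exact pilot with noise $\xi$* is a Markov kernel from $(X_1,\dots,X_L)$ to $V$, not depending on $\Sigma$, whose output $Y$ satisfies
$$Y-\log\Sigma\ \overset{\mathcal L}{=}\ \xi\qquad\text{for every }\Sigma\in\mathrm{Sym}^+(d).$$
It is *equivariant* if it uses the data only through $\widetilde S$, and replacing $\widetilde S$ by $cO\widetilde SO^*$, with $c>0$ and $O$ orthogonal, replaces $Y$ in law by $OYO^*+(\log c)I$.

The associated SPD pilot estimator is $\exp Y$.

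## 2 Exact modelling of sample covariance matrices

### 2.1 Existence of an exact pilot

**Theorem 2.1 (Minimal window length).** *Let $d,L\ge1$.*

*(i) If $L\ge d$, there is $\sigma_0(d,L)$ such that for every $\sigma\ge\sigma_0(d,L)$ an equivariant exact pilot with noise $\sigma(G+\zeta)$ exists.*

*(ii) If $L<d$, then for every Markov kernel and every probability law $Q$ on $V$,*
$$\sup_{\Sigma\in\mathrm{Sym}^+(d)}\mathrm{TV}\big(\mathcal L_\Sigma(Y-\log\Sigma),Q\big)=1 .$$

Part (i) removes the bias, the heteroscedasticity and every other dependence of the noise on the signal. It needs no bound on the eigenvalues or on the condition number of $\Sigma$.

*Remark 1.* For $d\ge2$, no one-to-one Borel function of $\widetilde S$ is an exact pilot. Otherwise the Wishart experiment would itself be a location experiment in $\log\Sigma$, and its Fisher information in that coordinate would be constant. In the notation of Lemma A.2 this information is $\nu(\ell'_\Sigma)^{-2}$, which equals $\nu\,\mathrm{Id}$ only for scalar $\Sigma$. Some information must therefore be discarded.

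### 2.2 Noise level of an exact pilot

The scale in Theorem 2.1 may be large. With longer windows it can be brought down to the best possible value.

**Theorem 2.2 (Exact pilot with nearly Gaussian noise).** *For every $\eta\in(0,1]$ there are constants $a,c,C>0$, depending only on $\eta$, with the following property. For all $d\ge1$ and $L\ge Cd^2$, there is an equivariant exact pilot with noise*
$$\xi=\sqrt{\frac{2(1+\eta)}{L}}\;G+\frac aL\,B\,\zeta ,\tag{2}$$
*where $B$ is a Bernoulli variable, independent of $(G,\zeta)$, with $\mathbb P(B=1)=e^{-cL}$.*

**Proposition 2.3 (Optimality).** *Let $\xi$ be the noise of any exact pilot.*

*(i) If $\mathbf E|\xi|^2<\infty$, then $\operatorname{Var}\langle A,\xi\rangle\ge2|A|^2/L$ for every $A\in V$.*

*(ii) If $0<\tau^2\le4/L$, then $\mathrm{TV}(\mathcal L(\xi),\mathcal L(\tau G))\ge e^{-4L}/5$.*

*(iii) If $\xi$ is spherically symmetric, then $q^{-1}\mathbf E|\xi|^2\ge4(q+1)/L^2$.*

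By (ii), the exceptional term in (2) cannot be dropped. To combine the other two parts with Theorem 2.2, let $v(d,L)$ be the infimum of $q^{-1}\mathbf E|\xi|^2$ over exact pilots with spherically symmetric noise. Then
$$L\,v(d,L)\to2\quad\text{if }L/d^2\to\infty,\qquad\qquad L\,v(d,L)\to\infty\quad\text{if }L/d^2\to0 .$$

*Remark 2.* The proofs of Theorems 2.1 and 2.2 are written in terms of $V$, $q$, $\nu$ and adjoints. They apply unchanged to circular complex Gaussian vectors, with $V$ the Hermitian matrices, $q=d^2$, $\nu=L$, and unitary matrices in place of orthogonal ones. The Gaussian variance in (2) is then $(1+\eta)/L$. This covers the complex Wishart law used to approximate averaged periodogram matrices [7].

## 3 Nonlinear wavelet regression for the TVCM

### 3.1 Coefficient noise model

**Assumption 1.** *The vectors $X_t\sim N_d(0,\Sigma_t)$, $t=1,\dots,T$, are independent, with $\Sigma_t=\Sigma(t/T)\in\mathrm{Sym}^+(d)$, $T=nL$ and $L\ge d$.*

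Let $S_k=\Sigma((2k+1)/(2n))$. Apply the pilot of Theorem 2.1 independently to each window, obtaining $Y_0,\dots,Y_{n-1}$. If $L\ge Cd^2$, the pilot of Theorem 2.2 may be used instead. With the affine-invariant distance $\delta_R(A,B)=|\log(A^{-1/2}BA^{-1/2})|$, put
$$\Delta^2=\frac18\sum_{k=0}^{n-1}\ \sum_{t=kL+1}^{(k+1)L}\delta_R^2(\Sigma_t,S_k).$$

**Corollary 3.1.** *Under Assumption 1, the law of $(\exp Y_k)_k$ is within total variation distance $\Delta$ of model (1), with $\xi_k$ i.i.d. copies of the noise of the pilot. For the pilot of Theorem 2.2, it is also within $\Delta+ne^{-cL}$ of model (1) with i.i.d. noise distributed as $\sqrt{2(1+\eta)/L}\,G$.*

If $\Sigma_t=S_k$ throughout each window, then $\Delta=0$. If $\delta_R(\Sigma(u),\Sigma(u'))\le H|u-u'|^s$, then $\Delta\le H\sqrt T(L/T)^s$. Hence, for fixed $d$, $H$ and $s>1/2$, windows of length $d$ give model (1) with vanishing error. Windows of length a large multiple of $\log T$ give the Gaussian model of [1, Assumption 2] with vanishing error, and with known variances.

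### 3.2 Thresholds and confidence regions

Let $(a_{mk})$ be an invertible real $n\times n$ matrix, and set
$$\mathfrak D_m=\sum_ka_{mk}Y_k,\qquad\mathfrak D_m^S=\sum_ka_{mk}\log S_k,\qquad\mathfrak D^\xi_m=\sum_ka_{mk}\xi_k .$$
This covers the whitened average-interpolation coefficients of [1], together with the logarithm of the coarsest midpoint.

Fix weights $w_m>0$ and $\alpha\in(0,1)$. Let $t_\alpha$ be the $(1-\alpha)$-quantile of $\max_m|\mathfrak D^\xi_m|/w_m$. It involves no unknown quantity. Define the keep-or-kill estimator and the region
$$\widehat{\mathfrak D}_m=\mathfrak D_m\mathbb 1\{|\mathfrak D_m|>w_mt_\alpha\},\qquad\mathcal R=\Big\{(A_k)_k\in\mathrm{Sym}^+(d)^n:\ |\mathfrak D_m-\mathfrak D^A_m|\le w_mt_\alpha\text{ for all }m\Big\}.$$

**Corollary 3.2.** *Under Assumption 1, $|\mathbb P((S_k)_k\in\mathcal R)-(1-\alpha)|\le\Delta$. The curve reconstructed from $(\widehat{\mathfrak D}_m)_m$ belongs to $\mathcal R$. On the coverage event, every coefficient with $\mathfrak D^S_m=0$ is removed, and $|\widehat{\mathfrak D}_m-\mathfrak D_m^S|\le2w_mt_\alpha$ for all $m$.*

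The argument is the familiar one behind the universal threshold [8]. The exact pilot makes it available in finite samples, without variance estimation. This addresses, for independent Gaussian data, the question of inference for the nonlinear estimator raised in [1, Section 5].

## 4 Conclusion

Non-commutativity does not prevent an exact additive model for Gaussian sample covariance matrices. Such a model exists from $L=d$ onwards. When $L\gg d^2$, its noise can be Gaussian with nearly optimal variance outside an event of exponentially small probability.

We do not treat non-Gaussian or serially dependent observations. Our kernels are explicit $q$-dimensional integrals, and we make no claim about the cost of evaluating them. We leave open whether a noise without spherical symmetry can reach variance of order $1/L$ when $d\ll L\ll d^2$.

## A The matrix logarithm on the tube

Let $V_{\mathbb C}=V+iV$, and extend $\langle\cdot,\cdot\rangle$ bilinearly. Put $\operatorname{Re}A=(A+A^*)/2$ and $\operatorname{Im}A=(A-A^*)/(2i)$. The *tube* is $\mathcal T=\{\Theta\in V_{\mathbb C}:\operatorname{Re}\Theta>0\}$. Each of its points has a unique representation
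$$\Theta=\Theta(R,U):=R^{1/2}(I+iU)R^{1/2},\qquad R>0,\ U\in V .$$
We set
$$\Lambda=\Lambda(\Theta):=2\log\frac{|\det\Theta|}{\det\operatorname{Re}\Theta}=\log\det(I+U^2)\ \ge\ \log(1+|U|^2).$$
The principal logarithm and square root on $\mathcal T$ are
$$\log\Theta=\int_0^\infty\Big(\frac{I}{1+s}-(\Theta+s)^{-1}\Big)ds,\qquad\Theta^{1/2}=\frac1\pi\int_0^\infty(I+s\Theta^{-1})^{-1}\frac{ds}{\sqrt s}.\tag{A1}$$
Powers of $\det\Theta$ are defined through $\operatorname{tr}\log\Theta$. We have
$$0<\operatorname{Re}\Theta^{-1}=R^{-1/2}(I+U^2)^{-1}R^{-1/2}\le(\operatorname{Re}\Theta)^{-1}.\tag{A2}$$
So $\mathcal T$ is stable under inversion and, by (A1), under square roots.

**Lemma A.1.** *For $\Theta=\Theta(R,U)$,*
$$|\operatorname{Re}\log\Theta-\log R|\le\Lambda/2,\qquad|\operatorname{Im}\log\Theta|^2\le\Lambda .$$

The constant $1$ in the second bound is what gives the optimal variance in Theorem 2.2. Related inequalities for the phases of matrices appear in [21].

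*Proof.* By (A1), and (A2) applied to $\Theta+s$, the matrix $\operatorname{Re}\log\Theta-\log R$ is positive semidefinite. Its trace is $\Lambda/2$, which proves the first bound.

For the second, let $A=\Theta^{1/2}=P+iQ$ with $P,Q\in V$. The matrix $M=P^{-1}Q$ has real eigenvalues $t_j$, and $\Lambda(A)=\sum_j\log(1+t_j^2)$. Moreover
$$0<\operatorname{Re}\Theta=P^2-Q^2=P(I-MM^*)P .$$
Bring $M$ to Schur triangular form. Hadamard's inequality then gives $\det(I-MM^*)\le\prod_j(1-t_j^2)$. Since $|\det\Theta|=(\det P)^2\prod_j(1+t_j^2)$, we obtain
$$\Lambda(\Theta)\ge2\sum_j\log\frac{1+t_j^2}{1-t_j^2}\ge4\Lambda(\Theta^{1/2}).$$
Iterating, $\Lambda(\Theta)\ge4^m\Lambda(\Theta^{2^{-m}})$. The right-hand side tends to $|\operatorname{Im}\log\Theta|^2$, because $\Theta^\epsilon=I+\epsilon\log\Theta+O(\epsilon^2)$. □

For $\Theta\in\mathcal T$ and $s>0$, let $N_s=\Theta^{1/2}(\Theta+s)^{-1}$ and $Q_s=\Theta(\Theta+s)^{-1}$. For $h\in V_{\mathbb C}$ define
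$$\ell_\Theta(h)=\sum_{j\ge1}(-1)^{j-1}\int_0^\infty N_s\,h\,(Q_sh)^{j-1}N_s\,ds .$$

**Lemma A.2.** *The map $(\Theta,h)\mapsto\ell_\Theta(h)\in V_{\mathbb C}$ is holomorphic on $\mathcal T\times\{|h|<1\}$, and*
$$|\ell_\Theta(h)|\le\frac\pi2\,\frac{|h|}{1-|h|}.$$
*For $R>0$ we have $\ell_R(h)=\log(R^{1/2}(I+h)R^{1/2})-\log R$. The derivative $\ell_R'$ of $\ell_R$ at $0$ is a self-adjoint contraction of $V$.*

*Proof.* We first prove a square function estimate of the kind studied in [16]. The matrix measure $\Pi(dt)=\pi^{-1}\operatorname{Re}(\Theta-it)^{-1}dt$ on $\mathbb R$ is positive and has total mass $I$. For $f(z)=z^{1/2}/(z+s)$, Cauchy's theorem on the right half-plane gives
$$f(\Theta)=\frac1{2\pi}\int f(it)(\Theta-it)^{-1}dt,\qquad0=\frac1{2\pi}\int f(it)(\Theta^*+it)^{-1}dt .$$
Adding these, $N_s=\int f(it)\,\Pi(dt)$. By Cauchy–Schwarz, for $x\in\mathbb C^d$,
$$\int_0^\infty|N_sx|^2ds\le\int\Big(\int_0^\infty\frac{|t|\,ds}{t^2+s^2}\Big)x^*\Pi(dt)x=\frac\pi2|x|^2 .$$
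The same holds for $N_s^*$. Also $\|Q_s\|\le1$, since $|(\Theta+s)x|\ge|\Theta x|$.

For $j\ge2$, the $j$th term of the series therefore has norm at most
$$|h|^{j-2}\int_0^\infty|N_sh|\,|hN_s|\,ds\le\frac\pi2|h|^j.$$
The map $h\mapsto\int N_shN_s\,ds$ has norm at most $\pi/2$ for the operator norm. By duality the same bound holds for the trace norm, and by interpolation for the Frobenius norm. This proves the inequality. Holomorphy follows from locally uniform convergence.

For $R>0$, the stated identity is the resolvent expansion in (A1). In an eigenbasis of $R$, the map $\ell'_R$ multiplies entry $(i,j)$ by $\sqrt{r_ir_j}\,(\log r_i-\log r_j)/(r_i-r_j)$. This number lies in $(0,1]$, and is $1$ exactly when $r_i=r_j$. □

## B Inverting the Wishart expectation

For $\mu>q/d-1$, define
$$\mathcal W_\mu u(\Sigma)=\frac{(\det\Sigma)^{-\mu}}{\Gamma_V(\mu)}\int_{W>0}u(W)\,e^{-\operatorname{tr}(\Sigma^{-1}W)}(\det W)^{\mu-q/d}\,dW .$$
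Here $\Gamma_V(\mu)=(2\pi)^{(q-d)/2}\prod_{j=0}^{d-1}\Gamma(\mu-j\beta/2)$, with $\beta=1$ in the real case and $\beta=2$ in the complex case [9, Chapter VII]. If $L\ge d$, then $\mathcal W_\nu u(\Sigma)=\mathbf E_\Sigma u(W)$ for $W=\nu\widetilde S$.

By uniqueness of Laplace transforms, $\mathcal W_\mu$ is injective on bounded continuous functions. On these functions we also have
$$\mathcal W_\mu\mathcal W_\nu=\mathcal W_\nu\mathcal W_\mu .\tag{B1}$$
To see this, let $g_\mu=W^{1/2}O$, where $W$ has the law defining $\mathcal W_\mu$ at $\Sigma=I$ and $O$ is an independent Haar matrix. With $g_\mu$ and $g_\nu$ independent,
$$\mathcal W_\mu\mathcal W_\nu u(\Sigma)=\mathbf E\,u(\Sigma^{1/2}g_\mu g_\nu g_\nu^*g_\mu^*\Sigma^{1/2}).$$
By the singular value decomposition, a random matrix that is invariant under left and right rotations has the same law as its adjoint. Applying this to $g_\mu g_\nu$, $g_\mu$ and $g_\nu$ shows that $g_\mu g_\nu$ and $g_\nu g_\mu$ have the same law.

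**Lemma B.1.** *Let $F$ be holomorphic on $\mathcal T$ and real on the cone. Assume $|F(\Theta^{-1})|\le Ce^{\gamma\Lambda(\Theta)/2}$ with $\gamma\ge0$, and let $\mu>\gamma+q$. With $\Theta=\Theta(R,U)$, the function*
$$\check F(W)=\frac{\Gamma_V(\mu)}{(2\pi)^q}(\det W)^{q/d-\mu}(\det R)^{q/d}\int_Ve^{\operatorname{tr}(\Theta W)}(\det\Theta)^{-\mu}F(\Theta^{-1})\,dU\tag{B2}$$
*does not depend on $R>0$. It is real and continuous on the cone, and $\mathcal W_\mu\check F=F$.*

*Proof.* The function $g(\Theta)=(\det\Theta)^{-\mu}F(\Theta^{-1})$ satisfies
$$|g(\Theta)|\le C(\det R)^{-\mu}(1+|U|^2)^{-(\mu-\gamma)/2},$$
which is integrable in $U$. For $W\in V$ put
$$f(W)=(2\pi)^{-q}\int_Ve^{\operatorname{tr}((R+iZ)W)}g(R+iZ)\,dZ .$$
This function is continuous. It is real by the symmetry $Z\mapsto-Z$, and independent of $R$ by Cauchy's theorem. The substitution $Z=R^{1/2}UR^{1/2}$ has Jacobian $(\det R)^{q/d}$, so
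$$|f(W)|\le C'(\det R)^{q/d-\mu}e^{\operatorname{tr}(RW)}.$$
If $x^*Wx<0$, take $R=I+txx^*$ and let $t\to\infty$ to get $f(W)=0$. The same bound at $R/2$ shows that $e^{-\operatorname{tr}(RW)}f(W)$ is integrable. Fourier inversion gives $\int e^{-\operatorname{tr}(RW)}f(W)\,dW=g(R)$, which is the assertion. □

With the choice $R=\mu W^{-1}$, formula (B2) reads
$$\check F(W)=\int_VF\big(\Theta(R,U)^{-1}\big)\,m_\mu(U)\,dU,\qquad m_\mu(U)=c_\mu\,e^{i\mu\operatorname{tr}U}\det(I+iU)^{-\mu},\tag{B3}$$
where $c_\mu=\Gamma_V(\mu)(2\pi)^{-q}e^{d\mu}\mu^{q-d\mu}$. Taking $F=1$ shows that $\int m_\mu=1$.

We shall use two elementary bounds, valid for $\mu,b\ge2q+2$ with an absolute constant $C$. The first follows from Stirling's formula:
$$c_\mu\le(C\mu)^{q/2},\qquad\int_{\mathbb R^q}(1+|x|^2)^{-b}dx=\pi^{q/2}\frac{\Gamma(b-q/2)}{\Gamma(b)}\le(2\pi/b)^{q/2}.\tag{B4}$$

**Lemma B.2.** *Let $L\ge d$, and let $p$ be a spherically symmetric probability density on $V$. Suppose that $k(W,y)$ is real and continuous, that $|k(W,y)|\le Ce^{-c|y-\log W|}$ for some $c,C>0$, and that*
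$$\mathcal W_\nu[k(\cdot,y)](\Sigma)=p(y-\log\Sigma)\qquad\text{for all }y,\Sigma .$$
*Then $\int k(W,y)\,dy=1$ for every $W$. If moreover $k\ge0$, drawing $Y$ from the density $k(\nu\widetilde S,\cdot)$ is an equivariant exact pilot with noise density $p$.*

*Proof.* The function $\int k(\cdot,y)\,dy$ is bounded and continuous. By Fubini's theorem, $\mathcal W_\nu$ maps it to $1$, so it equals $1$. If $k\ge0$, the displayed equation says that $Y$ has density $p(\cdot-\log\Sigma)$. Finally, $k(tOWO^*,OyO^*+(\log t)I)$ solves the same equation as $k(W,y)$. Injectivity gives equivariance. □

## C Positivity of an oscillatory integral

When the dimension is proportional to $\nu$, the phase of the integrand below may fluctuate strongly, so the usual Laplace approximation does not determine the sign. We instead solve a Stein equation approximately by a Neumann series. The use of a norm on power series for such a purpose is in the spirit of [11].

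**Lemma C.1.** *For every $M\ge1$ there is $C(M)$ with the following property. Let $\psi:\mathbb R^q\to\mathbb C$ be continuous, with*
$$\psi(-x)=\overline{\psi(x)},\qquad\operatorname{Re}\psi(x)\le-M^{-1}\log(1+|x|^2).$$
*Suppose that $\psi(x)=-|x|^2/2+v(x)$ for $|x|<1/M$. Here $v$ is holomorphic with $|v|\le M$ on the complex ball of radius $1/M$, and its Taylor series has no terms of degree below three. Then $\int e^{\nu\psi}dx>0$ for all $\nu\ge C(M)q$.*

*Proof.* The constants $C,C_1,c_1$ below depend only on $M$. We choose $\rho$ small depending on $M$, and then $\nu/q$ large depending on $M$ and $\rho$. In particular we assume $q\le\nu\rho^2/100$, and put $J=\lfloor\nu\rho^2/100\rfloor$.

*Step 1: derivative bounds.* For a power series $f=\sum_jf_j$ with homogeneous parts $f_j$, let
$$\|f\|_\rho=\sum_j\ \sup_{x\in\mathbb C^q,\,|x|\le\rho}|f_j(x)| .$$
For $j\ge1$ we claim
$$\sup_{|x|\le\rho}|\nabla f_j|\le\frac{ej}{\rho}\|f_j\|_\rho,\qquad\|\Delta f_j\|_\rho\le\frac{11j(q+j)}{\rho^2}\|f_j\|_\rho ,\tag{C1}$$
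where $\Delta$ denotes the Laplacian in this appendix. The first bound is Cauchy's estimate on discs of radius $\rho/j$.

For the second, fix $x$. Choose a real orthonormal basis in which all but at most two vectors are orthogonal to $\operatorname{Re}x$ and $\operatorname{Im}x$. For each such vector $b$ we have $|x+zb|^2=|x|^2+|z|^2$. Cauchy's estimate with $|z|=\rho/\sqrt j$ bounds the second derivative along $b$ by $2\sqrt e\,j\rho^{-2}\|f_j\|_\rho$. In the remaining directions, $|z|=\rho/j$ gives the bound $2ej^2\rho^{-2}\|f_j\|_\rho$. Summing proves (C1).

Cauchy's estimates also give $\sum_jj\|v_j\|_\rho\le C\rho^3$.

*Step 2: an approximate Stein equation.* Let $\psi_t=-|x|^2/2+tv$ for $t\in[0,1]$, and let $P_J$ denote truncation to degree at most $J$. To a polynomial $f$ of degree at most $J$ associate $u=\sum_{j\ge1}f_j/j$, so that $x\cdot\nabla u=f-f(0)$. Define
$$\mathcal A_tf=P_J\big(\nu^{-1}\Delta u+t\,\nabla v\cdot\nabla u\big).$$
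By (C1), the operator $\mathcal A_t$ has norm at most $11(q+J)/(\nu\rho^2)+C\rho\le1/2$.

Take $f=(\mathrm{Id}-\mathcal A_t)^{-1}P_Jv$. It depends continuously on $t$ and satisfies $\|f\|_\rho\le C\rho^3$. By construction,
$$\nu^{-1}\Delta u+\nabla\psi_t\cdot\nabla u=f(0)-v+r_t,\qquad r_t=(\mathrm{Id}-P_J)(v+t\,\nabla v\cdot\nabla u).\tag{C2}$$
The series $r_t$ starts above degree $J$, and $\|r_t\|_\rho\le C$. Hence $|r_t(x)|\le C2^{-J}$ for $|x|\le\rho/2$.

*Step 3: the central part.* Let $\chi:\mathbb R^q\to[0,1]$ be radial and $(4/\rho)$-Lipschitz, equal to $1$ on $|x|\le\rho/4$ and to $0$ on $|x|\ge\rho/2$. Put
$$\gamma=(2\pi/\nu)^{q/2},\qquad Z(t)=\gamma^{-1}\int\chi\,e^{\nu\psi_t}dx .$$
The symmetry of $\psi$ makes $Z$ real. We have the Gaussian tail bound
$$\gamma^{-1}\int_{|x|\ge\rho/4}e^{-\nu|x|^2/2}dx\le2^{q/2}e^{-\nu\rho^2/64}\le e^{-\nu\rho^2/100}.$$
In particular $Z(0)\ge1/2$.

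Multiply (C2) by $\nu\chi e^{\nu\psi_t}$ and integrate by parts. This gives
$$Z'(t)=\nu f(0)Z(t)+\gamma^{-1}\int(\nabla\chi\cdot\nabla u+\nu\chi r_t)\,e^{\nu\psi_t}dx .$$
Taking real parts, $Z'=\nu a(t)Z+\epsilon(t)$, where
$$|a(t)|\le C_1\rho^3,\qquad|\epsilon(t)|\le C\nu\exp(C_1\nu\rho^3-\nu\rho^2/150).$$
Solving this linear equation, we find for small $\rho$ and large $\nu$ that
$$Z(1)\ge e^{\nu\int_0^1a}\Big(\frac12-e^{C_1\nu\rho^3}\sup_t|\epsilon(t)|\Big)\ge\frac14e^{-C_1\nu\rho^3}.$$

*Step 4: the outer part.* By (B4),
$$\gamma^{-1}\int(1-\chi)|e^{\nu\psi}|\,dx\le\gamma^{-1}e^{-c_1\nu\rho^2}\int(1+|x|^2)^{-\nu/(2M)}dx\le(2M)^{q/2}e^{-c_1\nu\rho^2}.$$
This is smaller than $Z(1)$ when $C_1\rho\le c_1/2$ and $\nu/q$ is large. □

## D Proofs of main results

### D.1 Proof of Theorem 2.1(i)

For small $\nu$ the integral (B2) need not converge. We raise the shape parameter by means of an invariant differential operator, and use Lemma A.2 to control that operator on the whole tube. Constants in this proof may depend on $d$ and $L$.

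*Step 1: raising the shape parameter.* Fix an integer $j\ge1$ with $\mu=\nu+j>q+4$. Let $\det(\partial)$ be the constant-coefficient operator defined by $\det(\partial)e^{\langle A,\Sigma\rangle}=(\det A)e^{\langle A,\Sigma\rangle}$. Following the classical calculus on symmetric cones [9], put
$$Du(\Sigma)=\frac{\Gamma_V(\nu)}{\Gamma_V(\mu)}(\det\Sigma)^{q/d-\nu}\det(\partial)^j\big[(\det\Sigma)^{\mu-q/d}u(\Sigma)\big].$$
Under the substitution $\Sigma\mapsto P\Sigma P$, the operator $\det(\partial)$ picks up a factor $(\det P)^2$. Hence $D$ commutes with these substitutions, and
$$Du(\Sigma)=\mathcal D\big[h\mapsto u(\Sigma^{1/2}(I+h)\Sigma^{1/2})\big],\tag{D1}$$
where $\mathcal D$ is a fixed finite linear combination of derivatives at $h=0$.

For smooth $u$ with compact support in the cone, integration by parts gives
$$\mathcal W_\nu Du=\mathcal W_\mu u .\tag{D2}$$
This extends to every smooth $u$ for which each derivative at $h=0$ in (D1), including that of order zero, is bounded in $\Sigma$. Indeed, multiply $u$ by $\chi(\operatorname{tr}(\Sigma+\Sigma^{-1})/m)$, where $\chi$ is smooth, equals $1$ on $[0,1]$ and vanishes on $[2,\infty)$. The corresponding derivatives of these cutoffs are bounded uniformly in $\Sigma$ and $m$, so dominated convergence applies as $m\to\infty$. Taking $u=1$ shows that $\mathcal D1=1$.

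*Step 2: the target density.* Let $p_\sigma$ be the density of $\sigma(G+\zeta)$, with $\sigma\ge1$. As a Gaussian convolution, it extends to an entire function. The Laplace density has a $1$-Lipschitz logarithm, so for $x\in V$ and $w\in V_{\mathbb C}$,
$$|p_\sigma(x+w)|\le p_\sigma(x)\exp\big(|\operatorname{Re}w|+|\operatorname{Im}w|^2/2\big).\tag{D3}$$
Schwarz's lemma, applied to $z\mapsto p_1(x/\sigma+zw)-p_1(x/\sigma)$ at $z=1/\sigma$, then gives
$$\Big|\frac{p_\sigma(x+w)}{p_\sigma(x)}-1\Big|\le\frac2\sigma\,e^{|w|+|w|^2/2}.\tag{D4}$$

Let $F_y(\Sigma)=p_\sigma(y-\log\Sigma)$. By (D1) and Lemma A.2, $DF_y$ extends holomorphically to $\mathcal T$ as
$$H_y(\Sigma)=\mathcal D\big[h\mapsto p_\sigma(y-\log\Sigma-\ell_\Sigma(h))\big].$$
Cauchy's estimates give $|\mathcal Dg|\le C\sup_{|h|\le1/3}|g(h)|$ for holomorphic $g$. On this ball, $|\ell_\Sigma(h)|\le1$.

For $\Sigma=\Theta(R,U)^{-1}$, the argument of $p_\sigma$ above is $y+\log R+w$. By Lemma A.1,
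$$|\operatorname{Re}w|\le\Lambda/2+1,\qquad|\operatorname{Im}w|\le\sqrt\Lambda+1 .$$
Thus (D3) yields, with $C$ independent of $\sigma$, $y$ and $R$,
$$|H_y(\Theta(R,U)^{-1})|\le C\,p_\sigma(y+\log R)\,e^{2\Lambda}.\tag{D5}$$
By (D4) and $\mathcal D1=1$, for each fixed $U$,
$$\sup_{y,R}\Big|\frac{H_y(\Theta(R,U)^{-1})}{p_\sigma(y+\log R)}-1\Big|\longrightarrow0\qquad(\sigma\to\infty).\tag{D6}$$
The same Cauchy estimates at $U=0$ show that (D2) applies to $F_y$.

*Step 3: positivity.* By (D5), Lemma B.1 applies to $H_y$ with $\gamma=4$. It gives a continuous function $k(W,y)=\check H_y(W)$ satisfying $\mathcal W_\mu k(\cdot,y)=DF_y$.

The function $e^{2\Lambda}|m_\mu|$ is integrable, and $\int m_\mu=1$. By (B3), (D5), (D6) and dominated convergence, for all sufficiently large $\sigma$,
$$\frac12\le\frac{k(W,y)}{p_\sigma(y-\log(W/\mu))}\le\frac32\qquad\text{for all }W,y .$$
In particular $k$ is positive and satisfies the exponential bound of Lemma B.2.

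*Step 4: exactness.* By (B1) and (D2),
$$\mathcal W_\mu\mathcal W_\nu k(\cdot,y)=\mathcal W_\nu\mathcal W_\mu k(\cdot,y)=\mathcal W_\nu DF_y=\mathcal W_\mu F_y .$$
Injectivity of $\mathcal W_\mu$ gives $\mathcal W_\nu k(\cdot,y)=F_y$. Lemma B.2 completes the proof. □

### D.2 Proof of Theorem 2.1(ii)

For a unit vector $x$ and $\epsilon\in(0,1)$, let $\Sigma_{x,\epsilon}=I-(1-\epsilon)xx^*$. Then $\operatorname{tr}\log\Sigma_{x,\epsilon}=\log\epsilon$. Let $P_\epsilon$ be the law of the sample when $x$ is drawn uniformly from the sphere.

This law is invariant under simultaneous rotation of the observations. It is therefore the image of the law of the $L\times L$ Gram matrix under a kernel that does not depend on $\epsilon$. The Gram matrix is distributed as $A+\epsilon gg^*$, where $A$ is Wishart with $d-1$ degrees of freedom and $g$ is an independent standard Gaussian vector. Since $d-1\ge L$, the matrix $A$ has a density. Continuity of translations in $L^1$ shows that $P_\epsilon$ converges in total variation as $\epsilon\to0$.

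Consequently $\operatorname{tr}Y$ is tight as $\epsilon\to0$, and $P_\epsilon(|\operatorname{tr}Y-\log\epsilon|\le M)\to0$ for every $M$. Some $\Sigma_{x,\epsilon}$ thus give the event $|\operatorname{tr}(Y-\log\Sigma)|\le M$ arbitrarily small probability. The supremum in the theorem is at least $Q(|\operatorname{tr}\xi|\le M)$. Let $M\to\infty$. □

### D.3 Proof of Theorem 2.2

Put $\kappa=1/(1+\eta)\ge1/2$ and $\omega=1-\kappa$. Constants now depend only on $\eta$, and $\nu/q$ is taken sufficiently large.

Let $F_y(\Sigma)$ be the density of $\log\Sigma+(\kappa\nu)^{-1/2}G$ at $y$. It extends to the tube as
$$F_y(\Theta^{-1})=\Big(\frac{\kappa\nu}{2\pi}\Big)^{q/2}\exp\Big(-\frac{\kappa\nu}2\langle y+\log\Theta,\,y+\log\Theta\rangle\Big).$$
By Lemma A.1,
$$|F_y(\Theta^{-1})|\le\nu^{q/2}\exp\Big(\frac{\kappa\nu}2\Lambda-\frac{\kappa\nu}2|y+\operatorname{Re}\log\Theta|^2\Big).\tag{D7}$$
Lemma B.1 applies with $\mu=\nu$ and $\gamma=\kappa\nu$. It gives a real continuous function $k_0(W,y)$ with $\mathcal W_\nu k_0(\cdot,y)=F_y$. Write
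$$R_0=\nu W^{-1},\qquad z=y+\log R_0,\qquad r=c_0\omega^2,$$
where $c_0$ is a small absolute constant.

*Step 1: $k_0>0$ for $|z|\le r$.* By (B2), for every $R>0$ the value $k_0(W,y)$ is a positive multiple of $\int e^{\nu\phi(\Theta(R,U))}dU$, where
$$\phi(\Theta)=\nu^{-1}\operatorname{tr}(\Theta W)-\log\det\Theta-\frac\kappa2\langle y+\log\Theta,\,y+\log\Theta\rangle .$$
We choose $R$ to be a critical point of $\phi$. In the coordinates $\Theta=R_0^{1/2}(I+h)R_0^{1/2}$, the function $\phi$ is a constant plus
$$\operatorname{tr}h-\log\det(I+h)-\frac\kappa2\langle z+\ell_{R_0}(h),\,z+\ell_{R_0}(h)\rangle .$$
This expression is bounded by an absolute constant on the complex ball $|h|\le1/2$. Here we use Lemma A.2 and $|\operatorname{tr}h^j|\le|h|^j$ for $j\ge2$.

Its gradient at $0$ has norm at most $r$. By Cauchy's estimates, its Hessian at real $h$ with $|h|\le1/4$ is
$$\mathrm{Id}-\kappa(\ell'_{R_0})^2+O(r+|h|),$$
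with an absolute implied constant. For small $c_0$, the Hessian is at least $\omega/2$ on $|h|\le5r/\omega$. There is therefore a real critical point with $|h|\le4r/\omega$. Let $R$ be the corresponding matrix, and put $z_*=y+\log R$. Lemma A.2 gives $|z_*|\le14c_0\omega$.

Let $\psi(U)=\phi(\Theta(R,U))-\phi(R)$. Its linear part vanishes, so for $|U|\le1/2$,
$$\psi(U)=i\operatorname{tr}U-\log\det(I+iU)-\kappa\langle z_*,\ell_R(iU)-i\ell_R'U\rangle-\frac\kappa2\langle\ell_R(iU),\ell_R(iU)\rangle .$$
This is holomorphic and bounded by an absolute constant on the complex ball of radius $1/2$. Its quadratic part is $-\langle U,\mathcal HU\rangle/2$, where
$$\mathcal H=\mathrm{Id}-\kappa(\ell_R')^2+O(|z_*|)$$
is real and self-adjoint. For small $c_0$ we have $\omega/2\le\mathcal H\le2$.

For every real $U$ we have $\psi(-U)=\overline{\psi(U)}$. Put $A=\operatorname{Re}\log\Theta-\log R$. Both bounds of Lemma A.1 give
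$$\operatorname{Re}\psi(U)=-\frac\Lambda2+\frac\kappa2|\operatorname{Im}\log\Theta|^2-\frac\kappa2\big(|z_*+A|^2-|z_*|^2\big)\le-\frac{\omega-|z_*|}2\Lambda\le-\frac\omega4\log(1+|U|^2).$$
Thus $x\mapsto\psi(\mathcal H^{-1/2}x)$ satisfies the hypotheses of Lemma C.1, with $M$ depending only on $\eta$. Hence $k_0(W,y)>0$.

*Step 2: $k_0$ is small for $|z|\ge r$.* Use (B3), that is, $R=R_0$. By (B4), (D7) and Lemma A.1,
$$|k_0(W,y)|\le(C\nu)^q\int_V\exp\Big(-\frac{\nu\omega}2\Lambda-\frac\nu4\big(|z|-\Lambda/2\big)_+^2\Big)dU .$$
This is bounded uniformly in $(W,y)$. For $|z|\ge r$, distinguishing $\Lambda\ge|z|$ from $\Lambda<|z|$ gives
$$\frac\omega2\Lambda+\frac14\big(|z|-\Lambda/2\big)_+^2\ge\frac\omega4\Lambda+4b|z|,\qquad b:=\min(\omega/16,\ r/64).$$
Another application of (B4) yields $|k_0(W,y)|\le(C\nu)^{q/2}e^{-4b\nu|z|}$ for $|z|\ge r$.

Let $\lambda(x)=\lambda(0)e^{-b\nu|x|}$ be the density of $\zeta/(b\nu)$. The unit ball of $V$ has volume at most $(2\pi e/q)^{q/2}$, and $\int e^{-|x|}dx$ is $q!$ times that volume. So
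$$\lambda(0)\ge\big(b^2\nu^2/(2\pi eq)\big)^{q/2}\ge(C\nu)^{q/2}$$
once $\nu/q$ is large. Therefore
$$|k_0(W,y)|\le\lambda(z)\,e^{-3b\nu|z|}\qquad\text{for }|z|\ge r .\tag{D8}$$
By Lemma B.2, $\int k_0(W,y)\,dy=1$.

*Step 3: covering the negative part.* Put $\delta=e^{-b\nu r}$; we may assume $\delta\le1/4$. Define
$$k_1(W,y)=\int k_0(W,y')\lambda(y-y')\,dy',\qquad k=(1-\delta)k_0+\delta k_1 .$$
With $z'=y'+\log R_0$, the ratio $\lambda(y-y')/\lambda(z)$ lies between $e^{-b\nu|z'|}$ and $e^{b\nu|z'|}$.

On $|z'|\le r$, the function $k_0$ is positive by Step 1, and it has mass at least $1-\delta^3$ by (D8). On $|z'|>r$, (D8) gives $\int|k_0|e^{b\nu|z'|}dy'\le\delta^2$. Hence
$$\frac\delta2\le\delta(1-\delta^3)-\delta^2\le\frac{k_1(W,y)}{\lambda(z)}\le\frac2\delta .$$
It follows that $k>0$ for $|z|\le r$. For $|z|>r$ we have $k\ge(\delta^2/2-\delta^3)\lambda(z)>0$.

By Fubini's theorem, $\mathcal W_\nu[k(\cdot,y)](\Sigma)$ is the density at $y$ of
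$$\log\Sigma+(\kappa\nu)^{-1/2}G+B\zeta/(b\nu),\qquad\mathbb P(B=1)=\delta .$$
The function $k$ is continuous and decays exponentially in $|z|$, so Lemma B.2 applies. Since $\nu=L/2$ and $q\le d^2$, this proves the theorem. □

### D.4 Proof of Proposition 2.3

(i) The statistic $\langle A,Y-\mathbf E\xi\rangle$ is unbiased for $\langle A,\log\Sigma\rangle$ and has constant finite variance. At $\Sigma=I$, the gradient of this functional is $A$ and the Fisher information is $\nu\,\mathrm{Id}$. The Cramér–Rao inequality gives the claim.

For the other parts, fix a rank-one orthogonal projection $P$ and $u\ge0$. The density of the sample under $\Sigma=e^{uP}$ is everywhere at least $e^{-\nu u}$ times its density under $\Sigma=I$. Markov kernels preserve this inequality, so
$$\mathbb P(\xi+uP\in E)\ge e^{-\nu u}\,\mathbb P(\xi\in E)\qquad\text{for all Borel }E\subset V .\tag{D9}$$

(ii) Let $\epsilon$ be the total variation distance in question. Take $E=\{x:\langle x,P\rangle\le0\}$ and $u=8$ in (D9). Since $\tau^2\le2/\nu$, we get
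$$\epsilon+e^{-16\nu}\ge e^{-8\nu}(1/2-\epsilon).$$
As $\nu\ge1/2$, this implies $\epsilon\ge e^{-8\nu}/5$.

(iii) Adding independent isotropic Gaussian noise preserves exactness and spherical symmetry. By letting its variance tend to zero at the end, we may assume that $\xi$ has a continuous density $p(|x|)$.

Then (D9) gives $p(|x-uP|)\ge e^{-\nu u}p(|x|)$ for every $x$. Taking $x=-tP$ shows that $e^{\nu t}p(t)$ is nondecreasing in $t\ge0$. The density of $|\xi|$ is therefore $t^{q-1}e^{-\nu t}$ times a nondecreasing function. Hence $|\xi|$ stochastically dominates a gamma variable with shape $q$ and rate $\nu$, and $\mathbf E|\xi|^2\ge q(q+1)/\nu^2$. □

### D.5 Proofs of Corollaries 3.1 and 3.2

Let $u_1,\dots,u_d$ be the logarithms of the eigenvalues of $S^{-1}\Sigma$. The Hellinger affinity of $N_d(0,\Sigma)$ and $N_d(0,S)$ is
$$\prod_j\cosh(u_j/2)^{-1/2}\ge\exp\big(-\delta_R^2(\Sigma,S)/16\big).$$
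Compare the observed series with the one having covariance $S_k$ throughout window $k$. Affinities multiply, so their affinity is at least $e^{-\Delta^2/2}$. Their total variation distance is thus at most $(1-e^{-\Delta^2})^{1/2}\le\Delta$.

For the second series, model (1) holds exactly, and Markov kernels do not increase total variation. In (2), the probability that any of the $n$ Bernoulli variables equals $1$ is at most $ne^{-cL}$. This proves Corollary 3.1.

In model (1) we have $\mathfrak D_m-\mathfrak D_m^S=\mathfrak D_m^\xi$. Each $\mathfrak D_m^\xi$ has a density, so $\max_m|\mathfrak D_m^\xi|/w_m$ has no atoms, and the coverage probability is exactly $1-\alpha$. Corollary 3.1 transfers this to the observed series with error at most $\Delta$. The remaining assertions follow from $|\widehat{\mathfrak D}_m-\mathfrak D_m|\le w_mt_\alpha$, the definition of the thresholding rule, and the triangle inequality. □
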